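# Report on Dirty Paper Coding Estimation of nonlinear attacks: a sharp square-root law for weak watermarks and strong hosts

Claude

*Autonomous unpublished manuscript*

## 1 Notation

The host is $\mathbf X\sim\mathcal N(\mathbf 0,\sigma_X^2\mathbf I_{n\times n})$, with marginal pdf $p$ and cdf $F$. Embedder and decoder share a key $K$, independent of $\mathbf X$. An *embedder* is any measurable rule $\mathbf Y=\mathbf Y(\mathbf X,K)$ with $\mathrm E|\mathbf Y-\mathbf X|^2\le n\sigma_W^2$. The decoder observes $K$ and
$$Z_i=g(Y_i)+N_i,\qquad i=1,\dots,n,$$
where $\mathbf N\sim\mathcal N(\mathbf 0,\sigma_N^2\mathbf I_{n\times n})$ is independent of $(\mathbf X,K)$. It must estimate the attack $g$.

Comesaña-Alfaro and Pérez-González [1] treat the linear attack $g(y)=t_0y$ with the embedder
$$\mathbf Y=\mathbf X-\alpha\,[(\mathbf X-\mathbf D)\bmod\Lambda],\tag{1}$$
whose key $\mathbf D$ is uniform on the Voronoi region of a lattice $\Lambda$. Let $w=t_0^2\sigma_W^2/\sigma_N^2$ be the effective watermark-to-noise ratio. For $w<1$ their analysis requires $\alpha<2w/(1+w)$, and their Fisher information approaches a fraction $4w/(1+w)^2$ of that of $n$ pilots. Their only bound for arbitrary embedders is the pilot bound.

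This report determines how far that approach can be carried when the attack is not exactly linear. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$, which has the orthonormal basis $e_k(y)=e^{2\pi\mathrm jkF(y)}$, $k\in\mathbb Z$. The class $\mathcal G$ consists of the real functions
$$g(y)=ty+h(y),\qquad t\in[t_0,t_1],\qquad h=\sum_k\theta_ke_k,\qquad\sum_k\max(1,|k|)^{2\beta}|\theta_k|^2\le L .$$
Thus $g$ is an unknown gain plus a smooth deviation, which may be arbitrarily small. The loss is $\|\hat g-g\|^2$.

We show that, for long blocks, strong hosts and small $w$, the best possible watermark is worth about $1.276\sqrt w\,n$ pilots. We write $\varphi_s$ for the $\mathcal N(0,s)$ pdf.

## 2 Hypotheses

The numbers $\beta>1/2$, $L>0$, $0<t_0\le t_1<\infty$ and $\sigma_N>0$ are fixed. The decoder knows them, as well as $\sigma_X$ and $\sigma_W$. Limits are taken in this order:

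- **Hypothesis 1:** $n\to\infty$.
- **Hypothesis 2:** $\sigma_X\to\infty$, the strong-host regime of [1].
- **Hypothesis 3:** $w\to0$.

An embedder is *$d$-dimensional* if the samples are split into blocks of length $d$, and each block of $\mathbf Y$ depends only on $K$ and the same block of $\mathbf X$. The rule may change from block to block, and $n$ runs over multiples of $d$. The scalar and low-dimensional lattice quantizers of [1] are of this type.

## 3 Efficiency definition and results

For $x>0$ put
$$M(x)=\left[\frac{(\beta+1)(2\beta+1)L}{2\beta x}\right]^{1/(2\beta+1)},\qquad\mathcal R(x)=\frac{2\beta}{\beta+1}\,xM(x).$$
With $M=M(x)$ and $\lambda_k=(1-|k/M|^\beta)^+$, Riemann sums give, as $x\to0$,
$$LM^{-2\beta}+x\sum_k\lambda_k^2\sim x\sum_k\lambda_k\sim\mathcal R(x),\qquad x\sum_{|k|\le M}|k|^\beta(M^\beta-|k|^\beta)\to L.\tag{2}$$

The quantity $\mathcal R(\sigma_N^2/n)$ is Pinsker's asymptotic minimax risk for regression from $n$ known inputs [6, 7], that is, from $n$ pilots. For a class of embedders we therefore define the *efficiency* $\eta_n$ by
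$$\inf_{\text{embedder}}\ \inf_{\hat g}\ \sup_{g\in\mathcal G}\ \mathrm E\|\hat g-g\|^2=\mathcal R\!\left(\frac{\sigma_N^2}{n\eta_n}\right).$$
With $\zeta$ the Riemann zeta function, let
$$c_0=\sqrt{\frac3{4\pi}}\approx0.489,\qquad c_1=\zeta(3/2)\,c_0\approx1.276 .$$

**Theorem 1 (arbitrary embedders).** *For every $\gamma>0$ there is $w_0>0$ such that, for each $w\in(0,w_0)$ and all sufficiently large $\sigma_X$, the class of all embedders satisfies*
$$(1-\gamma)\,c_1\sqrt w\le\liminf_{n\to\infty}\eta_n\le\limsup_{n\to\infty}\eta_n\le(1+\gamma)\,c_1\sqrt w .$$
*The last inequality holds as soon as $t_0^2\sigma_X^2/\sigma_N^2\ge1/w$.*

**Theorem 2 (fixed dimension).** *For $d$-dimensional embedders, the displayed inequalities hold with $c_0$ in place of $c_1$, for $w<w_0(\gamma)$ and all $\sigma_X$ above a threshold that depends also on $w$ and $d$. A one-dimensional embedder attains the first inequality.*

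**Theorem 3 (distortion compensation).** *Fix any $\sigma_X$, $w$, $\alpha\in(0,1)$ and $c>0$. Consider the embedders (1) that meet the power constraint and in which $\Lambda$ is a product of copies of a $d$-dimensional lattice with packing radius at least $c\sqrt d$. Here $d$ may depend on $n$, and $d=n$ is allowed. For this class $\eta_n\to0$.*

So under Hypotheses 1–3 no lattice of fixed dimension offers any shaping gain over a scalar quantizer. Unrestricted embedders save a factor of exactly $\zeta(3/2)^2$ in watermark power, or 8.34 dB. This gain is reached by adjusting the histogram of groups of host samples before scalar quantization. The group size grows with $\sigma_X$, in agreement with Theorem 2. The theorems make no claim for the purely linear class $L=0$.

Earlier watermark-based estimators deal with a gain [1, 2, 3], and some parametric nonlinear attacks have been handled by invariant embedding [4]. Without a watermark the problem is close to uncoupled regression, where the minimax error over bounded monotone functions decays only as $\log\log n/\log n$ [5]. We know of no earlier result on the dependence on $w$ between that extreme and pilots.

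Several tools below are borrowed. Dither modulation is from [11]. Cancelling the host's contribution to an estimator is the idea of data-dependent superimposed training [12]; we implement it by stratified sampling. Section 8 follows the van Trees proof of Pinsker's bound [8, 9], and [10] uses trace bounds on Fisher information in the same way. The new ingredients are the bound of Section 7, valid for every embedder, and the construction that meets it.

From now on we rescale the signals so that $t_0=\sigma_N=1$ and $\sigma_W^2=w$. This leaves $\eta_n$ unchanged. We write $\sigma=\sigma_X$.

## 4 Embedder and estimator definition

The scheme has parameters $\epsilon\in(0,1/4)$, $\rho\in(0,\epsilon)$, a window $\mathcal A=[-R,R]$ with $R>\sqrt{12w}$, and a group size $m$. The *plain* variant has $m=1$, and the *sorted* variant has $m$ large. The quantities are fixed in the order $\epsilon,w,\sigma,\rho,R,m$, and none depends on $n$.

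### 4.1 Embedder

All randomness below comes from the key.

- Set $Y_1=\sqrt{\rho n}$.
- Replace two batches of $n_0=\lceil\rho n\rceil$ samples by i.i.d. pilots with pdf $p$.
- Split the other samples into groups of size $m$, leaving fewer than $m$ untouched. Independently for each group:
  - Draw $\Delta$ uniformly in $[(1-2\epsilon)\sqrt{12w},(1-\epsilon)\sqrt{12w}]$, and independently $D$ uniformly in $[0,1)$. Let $\mathcal Q=\Delta(\mathbb Z+D)\cap\mathcal A$.
  - In the plain variant let $\tilde X_i=X_i$. In the sorted variant, if $X_i$ has rank $l$ in its group, let $\tilde X_i=F^{-1}((l-U_l)/m)$, with $U_1,\dots,U_m$ i.i.d. uniform in $(0,1)$.
  - Let $Y_i$ be the point of $\mathcal Q$ nearest to $\tilde X_i$.

The first two items use power $\rho(1+4\sigma^2)+o(1)$, and we take $\rho(1+4\sigma^2)\le\epsilon w/2$. In a group, the distortion has three parts:

- Quantization to $\Delta(\mathbb Z+D)$ has mean square error at most $(1-\epsilon)^2w$.
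- Since $\tilde X_i$ has pdf $p$, the error due to saturation tends to $0$ in mean square as $R\to\infty$, uniformly in $m$.
- In the sorted variant $F(\tilde X_i)-F(X_i)\to0$ in probability as $m\to\infty$. Both variables have pdf $p$, so $\mathrm E(\tilde X_i-X_i)^2\to0$.

For large $R$ (and large $m$, if sorted) the groups thus use power at most $(1-\epsilon)w$. The power constraint then holds for large $n$.

For $y\in\mathcal Q$, let $\mu(y)$ be the $p$-probability of its quantization cell, and put $a(y)=\Delta p(y)/\mu(y)$. Both depend only on $(y,\Delta)$. The cell contains $(y-\Delta/2,y+\Delta/2)$, and $p(y+x)+p(y-x)\ge2p(y)e^{-x^2/2\sigma^2}$. Hence
$$a(y)\le e^{\Delta^2/8\sigma^2}.\tag{3}$$

### 4.2 Kernel

Let $\varpi(\omega)=1$ in the plain variant and $\varpi(\omega)=1-e^{-\omega^2}$ in the sorted one. Define a real Schwartz function $\chi$ through its Fourier transform:
$$\hat\chi(\omega)=\frac{-\mathrm j\omega e^{-\omega^2/2}}{\kappa_\epsilon(\varpi(\omega)+\epsilon)},\qquad\kappa_\epsilon=\frac1{2\pi}\int\frac{\omega^2e^{-\omega^2}}{\varpi(\omega)+\epsilon}\,d\omega .$$
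Then $\psi=\chi*\varphi_1$ has $\psi'(0)=1$. Since $\frac1{2\pi}\int\omega^2e^{-l\omega^2}d\omega=l^{-3/2}/(4\sqrt\pi)$, monotone convergence gives
$$\lim_{\epsilon\to0}\sqrt{12}\,\kappa_\epsilon=\begin{cases}c_0&\text{(plain)},\\ c_1&\text{(sorted)}.\end{cases}\tag{4}$$

For $N\sim\mathcal N(0,1)$, let $\Sigma(x_1,x_2)$ be $\mathrm E[\chi(x_1+N)\chi(x_2+N)]$ in the plain variant, and the covariance of these two variables in the sorted one. The function $V(x)=\Sigma(x,x)$ is nonnegative and Schwartz. By Plancherel's identity,
$$\int V=\frac1{2\pi}\int|\hat\chi|^2\varpi\le\frac1{\kappa_\epsilon}.\tag{5}$$
Set
$$v=\frac1{1-2\epsilon}\left[\frac1{(1-2\epsilon)\kappa_\epsilon\sqrt{12w}}+\int|V'|+3\right],\qquad M=M(v/n),\qquad\tilde M=M\log n.\tag{6}$$

### 4.3 Estimator

- Let $\tilde t$ be $Z_1/Y_1$ clipped to $[1,t_1]$.
- For $|k|\le\tilde M$, let $\tilde\theta_k$ be the average of $(Z_i-\tilde tY_i)\bar e_k(Y_i)$ over the first batch. Put $\tilde g(y)=\tilde ty+\sum_{|k|\le\tilde M}\tilde\theta_ke_k(y)$.
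- For each group compute
$$T_k=\sum_{y\in\mathcal Q}a(y)\bar e_k(y)\Big[\frac1m\sum_{i\in\text{group}}\chi(Z_i-\tilde g(y))-\sum_{y'\in\mathcal Q}\mu(y')\,\psi(\tilde g(y')-\tilde g(y))\Big].$$
Let $T_k^{\rm in}$ be its average over the groups.
- Let $T_k^{\rm out}$ be the average of $1\{Y_i\notin\mathcal A\}(Z_i-\tilde g(Y_i))\bar e_k(Y_i)$ over the second batch.
- With $\hat\theta_k=\tilde\theta_k+T_k^{\rm in}+T_k^{\rm out}$, output $\hat g(y)=\tilde ty+\sum_{|k|\le M}\lambda_k\hat\theta_ke_k(y)$.

**Advantages:**

- No centroid is decoded, and no search is needed.

**Drawbacks:**

- An arbitrarily small fraction $2\rho$ of the host is overwritten. This is charged to the power budget.

## 5 Bias analysis

In this section and the next, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in $g\in\mathcal G$ and $k$. Because $\beta>1/2$, the functions $h\circ F^{-1}$ are uniformly bounded and equicontinuous, and $\tilde M^2=o(n)$. Also $M^{-2\beta}\asymp M/n$.

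### 5.1 The preliminary estimate

We have $|\tilde t-t|\le(\sup|h|+|N_1|)/\sqrt{\rho n}$. Let $f(y)=g(y)-\tilde ty$, and let $\Pi$ be the projection on the frequencies $|k|\le\tilde M$. Write
$$r=g-\tilde g=r_0+r_1,\qquad r_0=f-\Pi f .$$
Since $\|r_0\|\le\sqrt L\,\tilde M^{-\beta}+\sigma|\tilde t-t|$, we get $\mathrm E\|r_0\|^4=o(M^2/n^2)$.

Given $\tilde t$, each coefficient of $r_1$ is a centered average of $n_0$ i.i.d. variables with bounded fourth moment. Therefore
$$\mathrm E\|r\|^4=O(\tilde M^2/n^2).\tag{7}$$
For a fixed $u\in L^2(p)$,
$$\mathrm E|\langle r_1,u\rangle|^2\le\frac1{n_0}\,\mathrm E\int(f^2+1)\,|\Pi u|^2p=O(\|u\|^2/n).$$
Here the unbounded part $(t-\tilde t)y$ of $f$ is handled by $\sup|\Pi u|^2\le(2\tilde M+1)\|u\|^2$.

Let $\mathcal C$ be a deterministic Hilbert–Schmidt operator. Taking $u=\mathcal C^*e_k$, summing over $k$, and adding the contribution of $r_0$, we obtain
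$$\mathrm E\|\mathcal Cr\|^2\le\|\mathcal C\|_{\rm HS}^2\cdot o(M/n).\tag{8}$$

### 5.2 The corrected estimate

Given $\mathcal Q$, each $Y_i$ in the group has law $\mu$. Hence
$$\mathrm E[T_k\mid\tilde g,\mathcal Q]=\sum_{y,y'\in\mathcal Q}a(y)\bar e_k(y)\mu(y')\big[\psi(g(y')-\tilde g(y))-\psi(\tilde g(y')-\tilde g(y))\big].$$
As $\psi''$ is bounded, the bracket equals $\psi'(g(y')-g(y))\,r(y')+O(r(y)^2+r(y')^2)$.

Averaging over $D$ replaces $\sum_{y\in\mathcal Q}$ by $\Delta^{-1}\int_{\mathcal A}dy$. The size of $\mathcal Q$ is bounded, and $p$ and $\mu$ are bounded below on $\mathcal A$. There are three contributions:

- The terms $y'=y$ give $\int_{\mathcal A}r\,\bar e_k\,p$.
- The terms $y'=y+l\Delta$, $l\ne0$, give $\langle\mathcal C_gr,e_k\rangle$. Since $\Delta$ has a bounded density, the change of variable $\Delta\mapsto y'$ shows that $\mathcal C_g$ is an integral operator with a bounded kernel on $\mathcal A^2$. The kernel does not depend on $\tilde g$, and $\|\mathcal C_g\|_{\rm HS}=O(1)$.
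- The remainder is $O(\|r\|^2)$.

The conditional mean of $T_k^{\rm out}$ is $\int_{\mathbb R\setminus\mathcal A}r\,\bar e_k\,p$. Thus $\mathrm E[\hat\theta_k\mid\tilde g]=\langle f,e_k\rangle+b_k$, where by (7) and (8)
$$\mathrm E\sum_{|k|\le M}|b_k|^2\le2\,\mathrm E\|\mathcal C_gr\|^2+O(M\tilde M^2/n^2)=o(M/n).\tag{9}$$

## 6 Variance analysis and total MSE upper-bound

Let $T_k^0$ be $T_k$ with $g$ in place of $\tilde g$. It is bounded and has mean zero given $\mathcal Q$. Since $\chi$ and $\psi$ are Lipschitz, $\mathrm E|T_k-T_k^0|^2=O(\mathrm E\|r\|^2)=o(1)$. Define
$$H_k=\mathrm E\sum_{y_1,y_2,y'\in\mathcal Q}a(y_1)a(y_2)\,\bar e_k(y_1)e_k(y_2)\,\mu(y')\,\Sigma\big(g(y')-g(y_1),\,g(y')-g(y_2)\big).$$

In the plain variant, $\mathrm E|T_k^0|^2\le H_k$, because a variance is at most a second moment.

In the sorted variant, $m\,\mathrm E\,\mathrm{Var}(T_k^0\mid\mathcal Q,\mathbf Y)=H_k$. Given $\mathcal Q$, the variable $m\,\mathrm E[T_k^0\mid\mathcal Q,\mathbf Y]$ is a sum of $m$ independent bounded terms, one for each $U_l$. The $l$-th term is constant unless $F^{-1}(((l-1)/m,l/m))$ contains a cell boundary, which happens for at most $|\mathcal Q|$ values of $l$. The variance of the sum is therefore bounded independently of $m$.

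Taking $m$ large in the sorted variant, we have in both variants
$$m\,\mathrm E|T_k^0|^2\le H_k+1.$$

Consider the terms of $H_k$ with $y_1\ne y_2$. Averaging over $(D,\Delta)$ as in Section 5.2 turns them into
$$H_k'=\iint_{\mathcal A^2}\Phi_g(y_1,y_2)\,\bar e_k(y_1)e_k(y_2)\,p(y_1)p(y_2)\,dy_1dy_2,$$
where $\Phi_g$ is uniformly bounded and does not depend on $k$. Bessel's inequality gives $\sum_k|H_k'|^2=O(1)$, so $\sum_{|k|\le M}|H_k'|=o(M)$.

By (3), the terms with $y_1=y_2$ add up to at most
$$\sup_{\Delta,\,y'}\ e^{\Delta^2/4\sigma^2}\sum_{l\in\mathbb Z}V\big(g(y')-g(y'-l\Delta)\big).\tag{10}$$
The argument of $V$ differs from $tl\Delta$ by a bounded amount. For each $l$ this amount tends to $0$ as $\sigma\to\infty$, uniformly in $g$, $y'$ and $\Delta$, because $F$ is $(1/\sigma)$-Lipschitz. Moreover,
$$\sum_lV(tl\Delta)\le\frac1{t\Delta}\int V+\int|V'|.$$
By (5) and the rapid decay of $V$, for all large $\sigma$ the quantity (10) is at most
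$$\frac1{(1-2\epsilon)\kappa_\epsilon\sqrt{12w}}+\int|V'|+1 .$$
The threshold on $\sigma$ does not involve $\rho$, $R$ or $m$.

Finally, $n\,\mathrm{Var}(T_k^{\rm out}\mid\tilde g)\le(\Pr(X_1\notin\mathcal A)+\|r\|^2)/\rho$. We take $R$ so large that $\Pr(X_1\notin\mathcal A)\le\rho$. The groups contain $(1-2\rho+o(1))n$ samples, so (6) gives
$$\sum_k\lambda_k^2\,\mathrm E\,\mathrm{Var}(\hat\theta_k\mid\tilde g)\le\frac vn\sum_k\lambda_k^2+o(M/n).$$

By (9), the bound on $|\tilde t-t|$, and $1-\lambda_k\le|k/M|^\beta$, the mean squared conditional bias of $\hat g$ is at most $LM^{-2\beta}+o(M/n)$. Then (2) yields
$$\sup_{g\in\mathcal G}\mathrm E\|\hat g-g\|^2\le(1+o(1))\,\mathcal R(v/n),$$
that is, $\liminf\eta_n\ge1/v$.

As $w\to0$, $1/v\sim(1-2\epsilon)^2\kappa_\epsilon\sqrt{12w}$. With (4) and $\epsilon$ small, this proves the first inequality in Theorems 1 and 2.

## 7 Fisher information analysis

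Take any embedder and any $g(y)=y+h(y)$ with $\sup|h|\le w$. The score for perturbing $g$ in a bounded real direction $\xi$ is
$$S(\xi)=\sum_i\mathrm E[\xi(Y_i)N_i\mid\mathbf Z,K].$$
Extend this linearly to complex $\xi$, and put $I_k=\mathrm E|S(e_k)|^2$.

We say that a class of embedders has *information density at most $\eta$* if there is an integer $J$ such that
$$\frac1{nJ}\sum_{k\in\mathcal J}I_k\le\eta\tag{11}$$
for every $n$, every embedder in the class, every such $g$, and every run $\mathcal J$ of $J$ consecutive integers.

Let $\mathbf B_s$ be a standard Brownian motion in $\mathbb R^n$, independent of $(\mathbf X,K)$, with $\mathbf B_1=\mathbf N$. Put $\mathbf Z_s=g(\mathbf Y)+\mathbf B_s$. A *weight* is a real polynomial $q(s,b)$ in $b$, of fixed degree, whose coefficients are continuous in $s\in[s_0,1]$ for some $s_0\in(0,1)$. It is *admissible* if
$$\int_{s_0}^1\mathrm E[q(s,B_{s,i})\mid N_i]\,ds=1.$$

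The analysis has four steps.

**Step 1.** *For every admissible weight,*
$$I_k\le\sum_i\int_{s_0}^1\mathrm E\Big|\mathrm E\big[e_k(Y_i)\,q(s,B_{s,i})\,\big|\,\mathbf Z_s,K\big]\Big|^2ds.\tag{12}$$

**Proof.** Condition on $K$, and let $\xi$ be the real or imaginary part of $e_k$. For $\phi\in C_c^\infty(\mathbb R^n)$, put $\phi_s(\mathbf z)=\mathrm E\,\phi(\mathbf z+\mathbf B_{1-s})$. Gaussian integration by parts, admissibility and the Markov property give, in turn,
$$\begin{aligned}\mathrm E[S(\xi)\phi(\mathbf Z)]&=\sum_i\mathrm E[\xi(Y_i)\,\partial_i\phi(\mathbf Z)]\\&=\sum_i\int_{s_0}^1\mathrm E[\xi(Y_i)\,q(s,B_{s,i})\,\partial_i\phi(\mathbf Z)]\,ds\\&=\sum_i\int_{s_0}^1\mathrm E[\xi(Y_i)\,q(s,B_{s,i})\,\partial_i\phi_s(\mathbf Z_s)]\,ds .\end{aligned}$$
The heat equation gives $\frac d{ds}\mathrm E\phi_s(\mathbf Z_s)^2=\mathrm E|\nabla\phi_s(\mathbf Z_s)|^2$, so
$$\int_0^1\mathrm E|\nabla\phi_s(\mathbf Z_s)|^2ds\le\mathrm E\,\phi(\mathbf Z)^2 .$$
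Condition on $\mathbf Z_s$ in the last line of the first display and apply Cauchy–Schwarz. Then let $\phi(\mathbf Z)$ tend to $S(\xi)$ in $L^2$. Adding the real and imaginary parts and averaging over $K$ gives (12). ∎

For the remaining steps, fix $s\in[s_0,1]$ and a weight, not necessarily admissible. Write $q=q(s,\cdot)$. Draw the index $i$ uniformly and independently, and let $O=(i,\mathbf Z_s,K)$. Let $X,Y,B,Z$ be the $i$-th coordinates of $\mathbf X,\mathbf Y,\mathbf B_s,\mathbf Z_s$. Then $Z$ is a function of $O$, and $B\sim\mathcal N(0,s)$ is independent of $(X,Y)$. We must bound
$$\mathcal T(s)=\frac1J\sum_{k\in\mathcal J}\mathrm E\big|\mathrm E[e_k(Y)q(B)\mid O]\big|^2 .$$

In Steps 2–4 assume $w\le1$ and $\sigma^2\ge1/w$. Put $P=(\sqrt w+w)^2$ and $\delta=w^{1/8}$, so that $\mathrm E(g(Y)-X)^2\le P$. Implied constants depend only on the weight.

**Step 2.** *Let $\nu(\cdot\mid O)$ be the conditional pdf of $X$. The event*
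$$G=\big\{\nu(X\mid O)\le(1+\delta)\varphi_s(Z-X),\quad|Y-X|\le\delta,\quad|X|\le\sigma/\sqrt w\big\}$$
*satisfies $\Pr(G^c)=O(w^{3/4})$.*

**Proof.** Let $\mathsf H$ denote differential entropy. Subadditivity and the capacity formula for the Gaussian channel give
$$\mathsf H(X\mid O)\ge\frac1n\mathsf H(\mathbf X\mid\mathbf Z_s,K)\ge\frac12\log(2\pi e\sigma^2)-\frac12\log\Big(1+\frac{(\sigma+\sqrt P)^2}s\Big).$$
Since $\mathrm E(Z-X)^2\le s+P$,
$$\mathrm E\log\frac{\nu(X\mid O)}{\varphi_s(Z-X)}\le\frac P{2s}+\frac12\log\frac{s+(\sigma+\sqrt P)^2}{\sigma^2}=O(w).$$
With $u=\nu(x\mid O)/\varphi_s(Z-x)$, the left side equals $\mathrm E\int(u\log u-u+1)\,\varphi_s(Z-x)\,dx$. The function $u\log u-u+1$ is nonnegative, and it is at least $u\delta^2/8$ for $u>1+\delta$. So the first condition in $G$ fails with probability $O(w/\delta^2)=O(w^{3/4})$. By Chebyshev's inequality the other two fail with probabilities at most $w^{3/4}$ and $w$. ∎

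Let $\mathcal T_G$ be $\mathcal T(s)$ with $q(B)1_G$ in place of $q(B)$. Hölder's inequality gives
$$\mathrm E[q(B)^21_{G^c}]\le(\mathrm E\,q(B)^8)^{1/4}\Pr(G^c)^{3/4}=O(w^{9/16}).$$
By the inequalities of Jensen and Minkowski,
$$\sqrt{\mathcal T(s)}\le\sqrt{\mathcal T_G}+O(w^{9/32}).\tag{13}$$

The next step is a quantitative form of Wiener's lemma on the atoms of a measure.

**Step 3.** *There is $J_0(w,\sigma)$ such that, for $J\ge J_0$, some partition of $\mathbb R$ into intervals $C$ of length $w$ satisfies*
$$\mathcal T_G\le O(w)+\mathrm E\sum_C\Big(\mathrm E\big[|q(B)|\,1_G1_{\{Y\in C\}}\,\big|\,O\big]\Big)^2.\tag{14}$$

**Proof.** Let primes denote a conditionally independent copy given $O$. Put $\Omega(u)=J^{-1}\sum_{k\in\mathcal J}e^{2\pi\mathrm jku}$. Then
$$\mathcal T_G=\mathrm E\big[\Omega(F(Y)-F(Y'))\,q(B)q(B')\,1_G1_{G'}\big],\qquad|\Omega(u)|\le\min\Big(1,\frac1{2J\operatorname{dist}(u,\mathbb Z)}\Big).$$
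On $G\cap G'$, both $Y$ and $Y'$ lie in a compact interval that depends only on $(w,\sigma)$. There, $|Y-Y'|>w^2$ keeps $F(Y)-F(Y')$ away from $\mathbb Z$. For large $J$ we thus have $|\Omega|\le w+1\{|Y-Y'|\le w^2\}$.

If the partition is shifted uniformly at random, two points at distance at most $w^2$ share an interval with probability at least $1-w$. Also $\mathrm E|q(B)q(B')|\le\mathrm E\,q(B)^2$. Hence (14) holds on average over the shift, and therefore for some shift. ∎

**Step 4.** *For $J\ge J_0(w,\sigma)$,*
$$\mathcal T(s)\le\sqrt{12w}\int q(s,b)^2\varphi_s(b)^2\,db+O(w^{17/32}).\tag{15}$$

**Proof.** Fix $O$ and an interval $C$ with center $c$. Put $G_C=G\cap\{Y\in C\}$ and
$$m_C=\Pr(G_C\mid O),\qquad d_C=\mathrm E[(X-c)^21_{G_C}\mid O].$$
On $G_C$, both $X$ and $g(Y)$ are within $2\delta$ of $c$. The conditional law of $X$, restricted to $G_C$, therefore has density at most
$$\Gamma_C=(1+\delta)\sup_{|x-c|\le2\delta}\varphi_s(Z-x).$$
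Among measures of mass $m_C$ and density at most $\Gamma_C$, the second moment about $c$ is least for density $\Gamma_C$ on an interval centered at $c$. So $d_C\ge m_C^3/(12\Gamma_C^2)$, and
$$m_C^2\le\Gamma_C\sqrt{12\,m_Cd_C}\le\sqrt3\,\Gamma_C\big(\sqrt P\,m_C+d_C/\sqrt P\big).$$

The term of (14) for $C$ is at most $q_C^2m_C^2$, where $q_C=\sup_{|x-c|\le2\delta}|q(Z-x)|$. Since $B=Z-g(Y)$, on $G_C$ we have
$$q_C^2\,\Gamma_C\le\Psi(B):=(1+\delta)\sup_{|b-B|\le4\delta}q(b)^2\,\sup_{|b-B|\le4\delta}\varphi_s(b).$$
Let $c(Y)$ be the center of the interval containing $Y$, so that $\mathrm E(X-c(Y))^2\le P$. The expected sum in (14) is at most
$$\sqrt3\;\mathrm E\Big[\Psi(B)\Big(\sqrt P+\frac{(X-c(Y))^2}{\sqrt P}\Big)\Big]\le\sqrt{12P}\;\mathrm E\Psi(B),$$
because $B$ is independent of $(X,Y)$. Finally, $\mathrm E\Psi(B)=\int q^2\varphi_s^2+O(\delta)$. Together with (13), this gives (15). ∎

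### 7.1 Arbitrary embedders

Appendix A gives an admissible weight with
$$\sqrt{12}\int_{s_0}^1\!\!\int q(s,b)^2\varphi_s(b)^2\,db\,ds\le(1+\gamma/2)\,c_1 .$$
By (12), the left side of (11) is at most $\int_{s_0}^1\mathcal T(s)\,ds$. By (15), the class of all embedders has information density at most $(1+\gamma)c_1\sqrt w$ whenever $w<w_0(\gamma)$ and $\sigma^2\ge1/w$.

### 7.2 Embedders of fixed dimension

Put $S_{k,i}=\mathrm E[e_k(Y_i)N_i\mid\mathbf Z,K]$. Given $K$, these variables are centered, and those of different blocks are independent. So $I_k$ is the sum of $\mathrm E[S_{k,i}\bar S_{k,l}]$ over the pairs $(i,l)$ in a common block.

For the terms $i=l$, apply (15) with $s=1$ and $q(b)=b$. Since $\int b^2\varphi_1(b)^2db=1/(4\sqrt\pi)$, they contribute at most $c_0\sqrt w+O(w^{17/32})$ to the left side of (11).

If $d>1$, draw a pair $i\ne l$ in a common block uniformly at random. Let primes denote a conditionally independent copy given $(\mathbf Z,K)$, and put $U=F(Y_i)-F(Y_l')$. The remaining terms contribute at most
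$$(d-1)\big|\mathrm E[\Omega(U)N_iN_l']\big|\le(d-1)\sqrt{3\,\mathrm E|\Omega(U)|^2}.$$

Because $g(Y_l')+N_l'=g(Y_l)+N_l$, both $Y_i-X_i$ and $Y_l'-X_l$ have second moment $O(1)$. So $U$ is within $O(1/\sigma)$ in $L^2$ of $F(X_i)-F(X_l)$, which is uniform modulo $1$. For every $\tau>0$,
$$\mathrm E|\Omega(U)|^2\le4\tau+O((\sigma\tau)^{-2})+(2J\tau)^{-2}.$$
For fixed $d$ and $w$, these terms thus vanish as $\sigma,J\to\infty$. The information density is at most $(1+\gamma)c_0\sqrt w$ for $w<w_0(\gamma)$ and all large $\sigma$.

### 7.3 Lattice embedders with $\alpha<1$

Here $w$ and $\sigma$ are arbitrary, and constants may depend on $w,\sigma,\alpha,c$. The error $\mathbf V=(\mathbf X-\mathbf D)\bmod\Lambda$ is uniform on the Voronoi region and independent of $\mathbf X$. With $\mathbf C=\mathbf X-\mathbf V$ we have $\mathbf Y=\mathbf C+(1-\alpha)\mathbf V$, and $\mathbf C$ determines the key.

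Let $O^-=(i,\mathbf C,(V_l)_{l\ne i})$ and $O^+=(O^-,\mathbf Z_s)$. Given $O^-$, the variable $V_i$ has a pdf proportional to $p(C_i+\cdot)$ on a chord of the Voronoi region. Call its length $\ell$.

Let $\mathcal V$ be the Voronoi region of the $d$-dimensional factor. For each coordinate, the mean of $1/\ell$ is the volume of the projection of $\mathcal V$ along that coordinate, divided by $|\mathcal V|$. These $d$ projections have total volume at most $\frac12\sqrt d\,|\partial\mathcal V|$. Also $|\mathcal V|\ge c\sqrt d\,|\partial\mathcal V|/d$, because $\mathcal V$ contains a ball of radius $c\sqrt d$. Hence $\mathrm E[1/\ell]\le1/(2c)$.

Let $s\in[1/2,1]$, and let $\pi_Z$ be the pdf of $Z$ given $O^-$. For $b\ge1$ consider the event
$$G_b=\{|X|,|Y|,|Z|\le b,\quad\ell\ge1/b,\quad\pi_Z(Z)\ge b^{-2}\}.$$
Markov's inequality and $\Pr(|Z|\le b,\ \pi_Z(Z)<b^{-2})\le2/b$ give $\Pr(G_b^c)=O(1/b)$.

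On $G_b$, the pdf of $V_i$ given $O^-$ is at most $b\,p(0)/p(b+1)$. By Bayes' rule, conditioning on $O^+$ multiplies it by at most $b^2$. So the law of $Y$ given $O^+$, restricted to $G_b$, has a bounded density supported in $[-b,b]$. Parseval's identity gives
$$\sum_k\big|\mathrm E[e_k(Y)1_{G_b}\mid O^+]\big|^2\le A_b,$$
with $A_b$ independent of $n$, $s$ and $g$.

Now use (12) with the admissible weight $q\equiv2$ on $[1/2,1]$. Since $O^+$ determines $O$, the left side of (11) is at most $4A_b/J+O(1/b)$. Taking $b$ and then $J$ large, the information density is at most $\eta$ for every $\eta>0$.

## 8 Fundamental bounds

**Proposition.** *If a class of embedders has information density at most $\eta>0$, then $\limsup\eta_n\le\eta$.*

We use the van Trees inequality [9]. Suppose a scalar parameter has a compactly supported $C^1$ prior with Fisher information $I_{\rm prior}$, and the model is regular with Fisher information $I$. Then every estimator has Bayes MSE at least $1/(\mathrm EI+I_{\rm prior})$. Our likelihoods are Gaussian mixtures with bounded perturbation directions, so they are regular.

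**Proof.** Put $x=1/(n\eta)$ and $M=M(x)$. Fix $\tau\in(0,1/2)$, and a symmetric, compactly supported $C^1$ pdf with variance $1$ and Fisher information at most $1+\tau$.

Split the integers in $[\tau M,(1-\tau)M]$ into runs of length $J$, discarding fewer than $J$. For $k$ in a run with largest element $k^*$, let
$$s_k^2=(1-\tau)\,x\,\big((M/k^*)^\beta-1\big).$$
Take $t=1$ and
$$h=\sqrt2\sum_ks_k\big(A_k\operatorname{Re}e_k+A_k'\operatorname{Im}e_k\big),$$
with $A_k,A_k'$ i.i.d. from the chosen pdf. Every realization has $\sup|h|=O(M/\sqrt n)\to0$, so (11) applies for large $n$.

By (2), the sum $\sum_k|k|^{2\beta}|\theta_k|^2$ has mean at most $(1-\tau+o(1))L$. It consists of $O(M)$ independent terms of size $O(1/M)$. Hence $\Pr(g\notin\mathcal G)\to0$.

Given any $\hat g$, estimate $s_kA_k$ and $s_kA_k'$ by the corresponding coefficients of $\hat g(y)-y$, clipped to the range of the prior. The resulting sum of squared errors is at most $\|\hat g-g\|^2$, and it is always $O(M/n)$. Its mean is therefore at most
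$$\sup_{g\in\mathcal G}\mathrm E\|\hat g-g\|^2+o(M/n).$$

The Fisher informations of the two coefficients at frequency $k$ add up to $2I_k$. Apply the van Trees inequality to each coefficient with the others fixed. Then use Jensen's inequality, first over the other coefficients and next over each run. By (11), the mean sum of squared errors is at least
$$\sum_k\frac2{1/x+(1+\tau)/s_k^2}\ \ge\ \frac{1-\tau}{1+\tau}\;2x\sum_k\big(1-(k^*/M)^\beta\big).$$
By (2), the right side is $(1-O(\tau)+o(1))\,\mathcal R(x)$. Letting $\tau\to0$ proves the claim. ∎

Together with Sections 7.1, 7.2 and 7.3, respectively, this completes the proofs of Theorems 1, 2 and 3.

## 9 Intuitive insights

This section is informal. The risk is dominated by rapidly oscillating components of $g$. They average out over any continuous part of the decoder's posterior for $Y_i$, so only its atoms are informative. Distortion compensation leaves no atoms, which explains Theorem 3.

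A quantizer with step $\Delta=\sqrt{12w}$ leaves about $1/\Delta$ candidates within reach of the noise. Two draws from the posterior then coincide with probability of order $\Delta$, which is the square-root law. A code can sharpen the decoder's knowledge of the host by only $O(w)$ nats per sample (Step 2), too little to change this.

The constants come from aliasing. The quantizer maps a high frequency of $g$ to a frequency $\omega$ that is spread almost uniformly over a band of width $2\pi/\Delta$. For independent samples, the information at frequency $\omega$ is $\omega^2e^{-\omega^2}$. Sorting removes the fluctuation of the host histogram and raises this to $\omega^2\sum_{l\ge1}e^{-l\omega^2}$. Integrating over $\omega$ produces $\sum_ll^{-3/2}=\zeta(3/2)$.

### 9.1 Future work

The following remain open:

- The exact efficiency at fixed $w$ or fixed $\sigma_X$.
- The least group size, as a function of $\sigma_X$, that achieves $c_1$.

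## Appendix A: A useful family of weights

For $s\in[s_0,1]$ let
$$A(s,\omega)=\frac{e^{s\omega^2}}{\int_{s_0}^1e^{u\omega^2}du}.$$
Then $0<A\le\omega^2+1/(1-s_0)$ and $\int_{s_0}^1A\,ds=1$.

Let $A_l(s,\cdot)$ be the orthogonal projection of $A(s,\cdot)$ on the polynomials of degree at most $l$ in $L^2(e^{-s_0\omega^2}d\omega)$. It is real and even, with coefficients continuous in $s$. The projection is linear and fixes constants, so $\int_{s_0}^1A_l\,ds=1$.

Define $q$ by requiring $q(s,\cdot)\varphi_s$ to have Fourier transform $A_l(s,\omega)e^{-s\omega^2/2}$. Then $q(s,\cdot)$ is a real polynomial, and
$$\int_{s_0}^1\mathrm E\big[q(s,B_{s,i})e^{-\mathrm j\omega N_i}\big]ds=e^{-\omega^2/2}=\mathrm E\,e^{-\mathrm j\omega N_i}$$
for all $\omega$. So $q$ is admissible.

By Plancherel's identity and the completeness of the Hermite polynomials,
$$\int_{s_0}^1\!\!\int q^2\varphi_s^2\,db\,ds=\frac1{2\pi}\int_{s_0}^1\!\!\int A_l^2\,e^{-s\omega^2}d\omega\,ds\ \xrightarrow[l\to\infty]{}\ \frac1{2\pi}\int\frac{\omega^2\,d\omega}{e^{\omega^2}-e^{s_0\omega^2}}.$$
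As $s_0\to0$, the right side decreases to $\zeta(3/2)/(4\sqrt\pi)=c_1/\sqrt{12}$. This is the bound used in Section 7.1.

## References

[1] P. Comesaña-Alfaro and F. Pérez-González. Report on Dirty Paper Coding Estimation with multidimensional lattices. arXiv:1603.06848, 2016.

[2] G. Domínguez Conde. *Flat fading channel estimation based on dirty paper coding*. PhD thesis, Universidade de Vigo, 2016.

[3] I. D. Shterev, R. L. Lagendijk and R. Heusdens. Statistical amplitude scale estimation for quantization-based watermarking. *Proc. SPIE* 5306, 2004.

[4] P. Guccione and M. Scagliola. Hyperbolic RDM for nonlinear valumetric distortions. *IEEE Trans. Inf. Forensics Security* 4, 2009.

[5] P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. arXiv:1806.10648, 2018.

[6] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 1980.

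[7] M. Nussbaum. Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* 13, 1985.

[8] E. N. Belitser and B. Y. Levit. On minimax filtering over ellipsoids. *Math. Methods Statist.* 4, 1995.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[10] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890, 2019.

[11] B. Chen and G. W. Wornell. Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. *IEEE Trans. Inf. Theory* 47, 2001.

[12] M. Ghogho, D. McLernon, E. Alameda-Hernandez and A. Swami. Channel estimation and symbol detection for block transmission using data-dependent superimposed training. *IEEE Signal Process. Lett.* 12, 2005.
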